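# A Quadratic Law for Simulating a Trusted Curator in the Shuffle Model With Random Population

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the number of users is known exactly, one round of shuffling can simulate any differentially private curator with no extra users. In dynamic environments, that number is random. We determine the worst-case cost of this randomness, up to logarithms and one factor of the record length. Suppose the population size is about $n$, with a gap $w\ge1$ between suitable lower and upper quantiles. To simulate every curator that reads $m$ records of $d$ bits, with constant privacy budget and constant error, $n/w=\tilde\Omega(m^2d)$ is necessary and $n/w=\tilde O(m^2d^2)$ is sufficient. The lower bound allows any number of messages. It assumes that $d$ is at least polylogarithmic and that $\delta$ is below a suitable inverse polynomial. The upper bound uses public coins and impractically large communication. For polylogarithmic $d$ in this range, the cost is $\tilde\Theta(m^2)$ users when the size is uniform on two consecutive integers, and $\tilde\Theta(m^4)$ users when it is Poisson. Non-adaptive dummies do not avoid the lower bound, whereas adaptive padding brings the cost down to $O(m)$.**

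***Index Terms*—Differential privacy, dummy messages, lower bounds, random population, shuffle privacy.**

## I. Introduction

The shuffle model [2], [3] aims to obtain the accuracy of a trusted curator from an anonymous channel. Bitansky, Erabelli, Garg and Ishai [4] showed that this is possible in principle: with a fixed and known number of users, every central mechanism can be realized by one round of shuffling.

Wang et al. [1] observed that mobile and vehicular systems do not know how many users will take part, and modeled the population size as a random variable $N$. For summation, they showed that little is lost when $N$ is concentrated. This leaves a general question: *how much of the power of a trusted curator survives when the population is random?* Two direct ways of reusing a fixed-size protocol fail.

a) *Designing for a small size.* Privacy survives the arrival of extra users, but correctness need not.

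b) *Designing for a large size.* If fewer users arrive, the server can play the missing ones itself. It can do so repeatedly with different inputs, and thereby probe the real records.

We show that some loss is unavoidable, and we identify its order. It is governed by the ratio of the population size to its spread, which must be *quadratic* in the curator's sample size $m$. For $d$-bit records, and with constant privacy budget and simulation error, the contributions are as follows.

I. We prove a lower bound for arbitrary population distributions (Theorem 1). Suppose $N\le n_0$ with probability $\alpha$, and $n_1\le N\le n_2$ with probability at least $1/3$, where $n_1>n_0$. Then simulating all curators requires $n_1/(n_1-n_0)=\tilde\Omega(m^2d)$, provided $m$ exceeds a constant, $d$ is at least polylogarithmic, and $\delta\le\alpha/(n_2d)$.

II. We give a protocol with the same dependence on $m$ and on the spread (Theorem 2). It simulates any private curator with finite output for all sizes in $[n_0,n_1]$, once $n_0/(n_1-n_0)$ reaches $\tilde O(m^2d^2)$. It uses public coins and is not efficient.

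III. We evaluate both bounds for two-point, binomial, Poisson and geometric populations (Corollary 1).

IV. We separate the two dummy methods of [1]. The lower bound survives arbitrary non-adaptive dummies, while adaptive dummies remove it (Corollary 2).

The two bounds differ by a factor of $d$, which we do not close.

Section II reviews related works and Section III gives preliminaries. Section IV proves the lower bound. Section V constructs the protocol. Section VI treats common distributions and dummies, and Section VII concludes.

## II. Related Works

### A. Uncertain Participation

Wang et al. [1] derive amplification bounds, dummy strategies and a summation protocol for random populations. Random check-ins [7] and dummy count masking [8] also address uncertain participation. These works analyze particular mechanisms, whereas we bound the power of the whole model.

### B. Power of the Shuffle Model

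Two extremes are understood. With an exactly known population, the model is as strong as the central model [4]. If privacy must survive the loss of two thirds of the users [5], selection and parity learning need exponentially more samples than in the central model [6]. Binomial and Poisson populations lie between these extremes, since their relative fluctuations tend to zero. With two rounds, general secure computation is possible [9], so we consider one round throughout.

Halevi et al. [10] introduced robust additive randomized encodings, which reveal only what can be learned by filling in the missing inputs. Constructions from obfuscation appear in [10], [11]. This guarantee does not by itself give differential privacy, because of the probing attack described above.

### C. Techniques Used From Earlier Work

Lemma 3 and the use of a hybrid argument adapt the method of Cheu and Ullman [6]. Our hard problem uses the matrix identity behind Blom's key distribution [14].

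Lemma 4 is an anonymous, honest-majority robust encoding, whose fixed-size case is due to [4]. Its proof combines key agreement from anonymity [12], the OR encoding of [10], replicated secret sharing [15], and fresh coins on every branch as in resettable computation [16].

Lemma 5 builds on the exponential mechanism [17], noisy top-$k$ selection with gaps [18], and binomial noise [19]. Theorem 2 draws on multiplicative weights [20] and posterior sampling [21].

## III. Preliminaries

We write $P\varphi$ for $\mathbb E_{x\sim P}\varphi(x)$ and TV for total variation distance. Table I lists the main notation.

TABLE I: LIST OF NOTATIONS

| Notation | Description |
|---|---|
| $\mathcal X=\{0,1\}^d$ | The record domain |
| $N$, $\mu$ | The population size and its mean |
| $[n_0,n_1]$, $w$ | A window of sizes and its width $n_1-n_0$ |
| $M$, $m$ | A curator and its number of records |

### A. Differential Privacy

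Two distributions are *$(\epsilon,\delta)$-indistinguishable* if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\epsilon,\delta)$-DP* if replacing one record gives $(\epsilon,\delta)$-indistinguishable outputs.

A *curator* is a randomized map $M:\mathcal X^m\to\mathcal Y$ with $\mathcal Y$ finite. Its output distribution on independent samples from $P$ is $M(P^m)$.

### B. Shuffle Privacy With Random Population

A *protocol* consists of honestly drawn public coins, a randomizer and an analyzer. Every user applies the same randomizer to its record and the public coins, and sends any finite number of messages. The server's *view* consists of the public coins and the multiset of all messages.

The size $N\ge1$ is independent of the records and coins. A protocol may depend on the distribution of $N$, but the users do not know its value. We use two immediate facts:

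- (F1) The view is symmetric in the users.
- (F2) Adding users with given records is a post-processing of the view.

*Definition 1 (Privacy for $N$).* A protocol is $(\epsilon,\delta)$-private for $N$ if, for every sequence $x_1,x_2,\ldots$ and every $x_1'$, the views on $(x_1,x_2,\ldots,x_N)$ and $(x_1',x_2,\ldots,x_N)$ are $(\epsilon,\delta)$-indistinguishable.

This is Definition 5 of [1] for users who join in a fixed order. The probabilities include $N$ and the public coins, and $N$ need not be visible to the server.

*Definition 2 (Simulation).* A protocol simulates $M$ within $\beta$ if, for every distribution $P$, its output on $N$ independent samples from $P$ is within TV distance $\beta$ of $M(P^m)$. We say that $N$ *supports* $(m,d,\delta)$ if every $(1,0)$-DP curator on $m$ records of $d$ bits is simulated within $1/20$ by some protocol that is $(1,\delta)$-private for $N$.

### C. Secure Summation

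*Lemma 1 ([12], see also [13]).* For every finite cyclic group, integer $n_1$ and $\xi>0$, there is a number $t$ with the following property. If each of $n\le n_1$ users sends $t$ uniformly random additive shares of its input, then any two input tuples with the same sum give views within TV distance $\xi$.

## IV. Lower Bound for Random Population

We construct a problem that a curator solves by finding one pair of related records. We then show that the server can be denied the relation, a few users at a time.

### A. Problem Formulation

Let $\mathbb F$ be a field of size $q=2^\ell\ge16$, and let $K,D\ge1$. A record consists of a *side* (row or column), a *group* $g\in[K]$, a nonzero vector $u\in\mathbb F^{2D}$, and a vector $y\in\mathbb F^{2D}$. The side and group are jointly uniform, and $u$ has an arbitrary conditional distribution.

- The distribution is *null* if $y$ is uniform and independent of the rest.
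- It is *planted* if there are matrices $R_1,\ldots,R_K$ such that $y^\top=u^\top R_g$ for row records and $y=R_gu$ for column records.

*Lemma 2.* There is a constant $c_1\in(0,1)$ such that, if $K\le c_1m^2$, some $(1,0)$-DP curator with $m$ records identifies the case correctly with probability at least $0.99$.

*Proof.* Take a row record $(u,y)$ and a column record $(u',y')$ from the same group. The identity $y^\top u'=u^\top y'$ always holds in the planted case, and holds with probability $1/q$ in the null case.

By the birthday bound, a batch of $O(\sqrt K)$ records contains such a pair with probability at least $0.9$. Let a batch vote "planted" if it contains such a pair and the first one satisfies the identity. Each vote is correct with probability at least $0.9$. The curator takes a large constant number of disjoint batches, adds Laplace noise of scale 1 to the vote count, and compares it with half the number of batches. □

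### B. Hiding One Record

Fix records $x_2,x_3,\ldots$. Let $W_n(P)$ be the distribution of the view on $(x_1,\ldots,x_n)$ when $x_1\sim P$.

*Lemma 3.* Let the protocol be $(1,\delta)$-private for $N$, and let $\alpha=\Pr[N\le n_0]>0$. Suppose a random distribution $P_H$ and a fixed distribution $P_*$ satisfy
$$\mathbb E_H|P_H\varphi-P_*\varphi|\le\frac1{2\sqrt q}\qquad\text{for all }\varphi:\mathcal X\to[0,1].\tag{1}$$
Then $\mathbb E_H\,\mathrm{TV}(W_{n_0}(P_H),W_{n_0}(P_*))\le(n_0/\sqrt q+\delta)/\alpha$.

*Proof.* Put $p_n=\Pr[N=n]$ and $\nu_x=\sum_np_nW_n(x)$. Let $\nu=\nu_{x_0}$ for some fixed record $x_0$. Let $r_x\in[0,1]$ be the density of $\min(\nu_x,e\nu)$ with respect to $\nu_x$. Privacy gives $\int(1-r_x)\,d\nu_x\le\delta$.

Split $p_nW_n(x)$ into its multiples by $r_x$ and by $1-r_x$. The first part has a density $\varphi_{n,\omega}(x)\in[0,e]$ with respect to $\nu(d\omega)$. The second has mass $\delta_n(x)$, where $\sum_n\delta_n(x)\le\delta$.

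Let $\eta_n=\mathbb E_H\mathrm{TV}(W_n(P_H),W_n(P_*))$. Applying (1) to $\varphi_{n,\omega}/e$ for each $\omega$ gives
$$p_n\eta_n\le\frac{e}{4\sqrt q}+\frac12\left(\mathbb E_HP_H\delta_n+P_*\delta_n\right).$$
By (F2), $\eta_n\ge\eta_{n_0}$ for $n\le n_0$. Summing over these $n$ proves the claim. □

### C. The Quadratic Lower Bound

*Theorem 1.* There are constants $c,C>0$ with the following property. Let $n_0<n_1\le n_2$ and $w=n_1-n_0$, and suppose
$$\alpha=\Pr[N\le n_0]>0,\qquad\Pr[n_1\le N\le n_2]\ge1/3.$$
Put $\ell=\lceil4\log_2(4mdn_2/\alpha)\rceil$. If $m\ge C$, $d\ge5\ell^2$, $\delta\le\alpha/(n_2d)$, and
$$\frac{n_1}{w}\le c\,\frac{m^2d}{\ell^2},$$
then $N$ does not support $(m,d,\delta)$. The curator that cannot be simulated has a one-bit output.

*Proof.* Use the problem of Section IV-A with $q=2^\ell$, $K=\lfloor c_1m^2\rfloor$ and $D=\lfloor d/(5\ell)\rfloor\ge\ell$. A record fits in $\ell+4D\ell\le d$ bits.

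Fix a protocol that is $(1,\delta)$-private for $N$. Fix a size $n\in[n_1,n_2]$ and let $v=n-n_0$. For small enough $c$,
$$n/v\le n_1/w\le KD/(6\ell).\tag{2}$$

*1) Hard distributions.* Let $J=D$ if $v\ge2\ell$, and $J=q$ otherwise. For each side and group, draw $J$ independent *lines* $\{u_0+au_1:a\in\mathbb F\}$, where $(u_0,u_1)$ is a uniform linearly independent pair. Each user picks a side, a group, one of its $J$ lines, and a parameter $a$, all uniformly. This determines $u$. In the planted case, the matrices $R_g$ are independent and uniform.

The *configuration* consists of the lines and the users' choices of lines. It has the same distribution in both cases. Call it *good* if:

(i) for each side and group, at most $D$ lines are used, and their defining vectors are jointly linearly independent;

(ii) any two lines together carry at most $v+1$ users.

A binomial variable with mean at most $t/6$ exceeds $t$ with probability at most $2^{-t}$. We apply this in the two cases.

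- If $J=D$, then by (2) each line has mean load at most $v/12$. So all loads are at most $v/2$, except with probability $2KD/q$.
- If $J=q$, then (2) gives $n\le KD/3$. So each side of each group has at most $D$ users, except with probability $2K/q$. Also, no two users pick the same line, except with probability $n^2/q$.

In both cases, linear independence fails with probability at most $2/q$ for each side and group. By the choice of $\ell$, the configuration is good with probability at least $0.97$.

*2) Change of basis.* Fix a good configuration and a group $g$. Extend the defining vectors of the used row lines to an invertible matrix $U$, with line $i$ in rows $2i-1$ and $2i$. Form the columns of an invertible $V$ from the column lines in the same way. The matrix $UR_gV$ is uniform. Split it into independent $2\times2$ blocks $H_{ij}$, for $i,j\in[D]$.

In the planted case, a user on row line $i$ with parameter $a$ has
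$$y^\top V=\big((1,a)H_{ij}\big)_{j\in[D]},$$
and a user on column line $j$ has $Uy=\big(H_{ij}(1,a)^\top\big)_{i\in[D]}$. Thus each record is a fixed function of its parameter and of $D$ *shares* in $\mathbb F^2$, each computed from a different block. Replacing all $nD$ shares by independent uniform vectors gives the null case.

*3) Hybrid argument.* Replace the shares one at a time. Consider a step that replaces one user's share of the block $H=H_{ij}$. Suppose this is a row user, the other case being symmetric. Condition on all randomness in the records except $H$, this user's parameter $a$, and the replacement share.

By (ii), at most $v+1$ records depend on $H$, including this one. So at least $n-v-1=n_0-1$ other records are now fixed. Take $n_0-1$ of them as $x_2,\ldots,x_{n_0}$. Given $H$, all the remaining records are also fixed. By (F1) and (F2), the step changes the view by at most
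$$\mathbb E_H\,\mathrm{TV}(W_{n_0}(P_H),W_{n_0}(P_*)),$$
where $P_H$ and $P_*$ are the distributions of this user's record before and after the replacement.

The vectors $(1,a)H$, for $a\in\mathbb F$, are uniform and pairwise independent. Hence $P_H\varphi$ is an average of $q$ pairwise independent variables in $[0,1]$, and its mean is $P_*\varphi$. This gives (1).

By Lemma 3, each step costs at most $(n_0/\sqrt q+\delta)/\alpha\le2/(n_2d)$. All steps together cost at most $2D/d\le0.05$. Including bad configurations, the planted and null views with $n$ users are within TV distance $0.08$.

*4) Averaging over $N$.* The sizes in $[n_1,n_2]$ use at most two values of $J$. Fix one that covers probability at least $1/6$, and choose between planted and null by a fair coin. The analyzer errs with probability at least $0.46/6>0.07$. So it errs this often on some fixed planted or null distribution. A protocol that simulates the curator of Lemma 2 within $1/20$ errs with probability at most $0.06$. □

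## V. Multi-Message Protocols for Random Population

Fix a window $[n_0,n_1]$ of width $w\ge0$. We first limit the server to what it can learn by adding $w$ invented users. We then design a selection rule that stays private under such probing. Finally, we simulate any private curator by a single selection.

### A. Secure Evaluation Over a Window

Let $f$ be a symmetric function on tuples over a finite set $\mathcal Z$, of lengths $n_0$ to $n_1$. For $z\in\mathcal Z^n$, the *residual function* $f_z$ is the map $t\mapsto f(z,t)$ on tuples $t$ of length at most $n_1-n$.

*Lemma 4.* Let $n_0>3w$ and $\xi>0$. There is a protocol, with no public coins and a fixed number of messages per user, such that for all $n\in[n_0,n_1]$ and $z\in\mathcal Z^n$:

a) the analyzer outputs $f(z)$ with probability at least $1-\xi$;

b) the view is within TV distance $\xi$ of a distribution determined by $(n,f_z)$.

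*Proof.* It suffices to obtain errors $O(\xi)$. Identify $\mathcal Z$ and the range of $f$ with cyclic groups.

*1) An interactive protocol.* For $s\in[n_0,n_1]$, consider parties $1,\ldots,s$ with private channels. A *committee* is any set of $s-w$ parties. Any two committees share at least $s-2w>w$ parties. A set $E$ of parties with a common value $v$ *deals* it as follows.

- (D1) The first member of $E$ draws uniform shares $(v_A)$, one per committee $A$, subject to $\sum_Av_A=v$. It sends the whole vector to all members of $E$, who check the sum.
- (D2) Each member of $E$ sends $v_A$ to every member of $A$, who checks that the copies agree.
- (D3) The members of each $A$ exchange their copies and check that they agree.

First, each party $i$ deals $z_i$ with $E=\{i\}$. Committee $A$ then holds a vector $z^A\in\mathcal Z^s$, and $\sum_Az^A=(z_1,\ldots,z_s)$.

Each committee $B$ also keeps a table $F_B$ indexed by $\mathcal Z^s$. Initially one table equals $f$ and the others are zero. There is one pass for each committee $A$. In this pass, for every $B$, the set $A\cap B$ deals the shifted table $F_B(\cdot+z^A)$. Every committee then replaces its table by the sum of the shares that it received in the pass.

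A pass shifts $\sum_BF_B$ by $z^A$. At the end, therefore, $\sum_BF_B(0)=f(z_1,\ldots,z_s)$. We write this protocol as a fixed sequence of one-bit transmissions.

*2) A tree of transcripts.* Each user examines the following public finite tree on its own. A user that rejects a node also rejects all its descendants.

- The children of the root are the *rosters*, the subsets of $[T_0]$ with size in $[n_0,n_1]$. Each user draws a tag in $[T_0]$ and rejects the rosters that omit it. Below any other roster, it plays the party given by the rank of its tag.
- A node at depth $j\ge1$ performs the next transmission. It has one child for each label $(\{a,a'\},b)$, with distinct $a,a'\in[T_j]$ and $b\in\{0,1\}$. The sender and receiver each draw a tag in $[T_j]$ and reject the children whose pair omits it. The sender's key is 1 if its tag is the smaller of the pair, and 0 otherwise. The receiver's key is 1 if its tag is the larger, and 0 otherwise. The sender rejects unless $b$ equals its bit XOR its key. The receiver records $b$ XOR its key, and rejects if a check fails.
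- After the last transmission, there is one leaf for each vector $(y_B)$. A member of $B$ rejects unless $y_B$ equals its value of $F_B(0)$.

All tags and protocol coins are drawn at the node where they are first needed, independently across nodes. Take $T_0\ge n_1^2/\xi$, and take $T_j$ at least $2^j/\xi$ times the number of nodes at depth $j$. At a cost of $O(\xi)$, we may condition on the roster tags being distinct and on the two tags at each node being distinct.

*3) Messages.* For each node, a user contributes 0 if it accepts, and a uniform element of a large cyclic group if it rejects. It sends this value using Lemma 1, with the shares labeled by the node.

A node *survives* if nobody rejects it. The sums are zero at surviving nodes, and independent and uniform elsewhere. With a large enough group and enough shares, the view therefore reveals the surviving tree and depends only on this tree and $n$, up to error $\xi$.

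The smallest surviving roster is the set of the users' tags. Below it, exactly one path survives, and it is a correct execution. The analyzer outputs $\sum_By_B$ at its leaf. This proves a).

*4) Sampling the surviving tree.* We describe a sampler that knows only $(n,f_z)$. It draws the set of $n$ roster tags and handles each surviving roster independently. Call a party *real* if a user plays it, and *absent* otherwise. At most $w$ parties are absent. So every intersection of two committees has a real member, and we can fix a committee $A^*$ of real parties.

On a surviving path, transmissions between real parties are delivered correctly. By (D3), the real members of each committee agree on its share. By (D1) and (D2), the shares sum to $v$ whenever $E$ has a real member. Define the input of an absent party as the sum of the shares it dealt. Then every surviving leaf satisfies
$$\textstyle\sum_By_B=f_z(t),\tag{3}$$
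where $t$ lists the absent parties' inputs on that path.

Between two real parties, exactly one child passes the tag and key tests. Its label is uniform and independent of the transmitted bit, because the common key is uniform given the pair and is never reused. So the sampler does not need that bit. For every other transmission, it draws the tag of the real endpoint, if there is one, and follows all children that pass. It therefore needs only the bits that real parties send to absent ones, and the outcomes of the real parties' checks.

To supply these, it maintains the shares and tables of every committee other than $A^*$. There are two kinds of dealing.

- Suppose $E$ is a single real party, or $E=A\cap B$ with $A^*\in\{A,B\}$. All members of $E$ are real. The shares $(v_A)_{A\ne A^*}$ are fresh and uniform, whatever $v$ is, so the sampler draws them. Only these shares reach absent parties. The checks in (D1), in (D2), and in (D3) for $A^*$ pass. The remaining checks involve only values that the sampler knows.
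- Otherwise, $E$ is a single absent party, or the sampler already knows $v$. It then runs the real parties' instructions for this dealing exactly. In particular, it learns the absent parties' inputs.

After the last transmission, exactly one leaf survives. The sampler knows $y_B$ for $B\ne A^*$, and obtains $y_{A^*}$ from (3). By induction on depth, its tree has the correct distribution. This proves b). □

### B. Selection That Tolerates Probing

Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Put $\kappa=C_1\epsilon^{-2}\ln^3(2/\delta)$ for a large constant $C_1$.

*Lemma 5.* Let $32(w+\kappa)\le\theta\le n_0$ and $\xi>0$. Let $\mathcal C$ be a finite set of candidates, with weights $\pi(c)>0$ and scores $s_c:\mathcal X\to[0,1]$. There is a protocol whose view is $(\epsilon,\delta)$-DP for every fixed $n\ge n_0$. For $n\in[n_0,n_1]$, its output lies in any set $\mathcal B\subseteq\mathcal C$ with probability at most $2\Gamma(\mathcal B)+\xi$, where
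$$\Gamma(c)\propto\pi(c)\exp\Big(\frac1\theta\sum_{i=1}^ns_c(x_i)\Big).$$

*Proof.* Round the scores down to multiples of $1/n_1$, and call the results $\bar s_c$. The public coins are independent standard Gumbel variables $G_c$. For every $c$, user $i$ forms
$$z_{i,c}=\bar s_c(x_i)+b+b'U\in[0,3].$$
Here $b,b'$ are Bernoulli$(\kappa/n_0)$ and $U$ is uniform on the multiples of $1/n_1$ in $[0,1)$, all drawn afresh. The users apply Lemma 4, with error $\min(\xi,\delta/16)$, to find the candidate with the largest total
$$S_c=\theta(\ln\pi(c)+G_c)+\textstyle\sum_iz_{i,c}.$$
Ties have probability zero.

Assume $n\le n_1$, since privacy for larger $n$ follows from (F1) and (F2). Let $Z_c\ge0$ be the total noise for $c$. It is dominated by a binomial variable of mean at most $4\kappa$, so
$$\mathbb E\,e^{2Z_c/\theta}\le e^{16\kappa/\theta}\le e^{1/2}.\tag{4}$$

*1) Accuracy.* Given the noise, the variables $e^{-S_c/\theta}$ are independent exponentials with rates $\omega_c=\pi(c)\exp(\sum_iz_{i,c}/\theta)$. So $c$ wins with probability proportional to $\omega_c$. Dropping the noise from the denominator and using (4), this probability averages to at most $e^{1/\theta}e^{1/4}\Gamma(c)\le2\Gamma(c)$.

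*2) Reduction to a summary.* Let $L=\lceil\log_2(1/\delta)\rceil+5$. The *summary* consists of the public coins, the ordered list of the top $L$ candidates (or all, if there are fewer), and the differences between their totals. Invented users add between 0 and $3w$ to each total. So the summary determines the residual function unless $L-1$ other candidates are within $3w$ of the winner.

To bound this event, condition on the noise and scale the rates to sum to 1. The smallest exponential $\tau$ is then standard exponential. Given $\tau$ and the winner, each other candidate $c$ is within $3w$ independently, with probability at most $\omega_c\tau(e^{3w/\theta}-1)$. The event therefore has probability at most
$$\frac{\mathbb E\,\tau^{L-1}}{(L-1)!}\,(e^{3w/\theta}-1)^{L-1}\le2^{1-L}\le\delta/16.$$
Hence the view is within $\delta/8$ of a post-processing of the summary.

*3) Shifting the noise.* Put $\epsilon'=\epsilon/L$ and $\delta'=\delta^2/(8L^2)$. We claim that $Z_c$ and $Z_c+h$ are $(\epsilon',\delta')$-indistinguishable for every multiple $h$ of $1/n_1$ in $[0,2]$.

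Except with probability $e^{-\kappa}\le\delta'/2$, some user has $b'=1$. For the first such user, write $U+h=j+U'$, where $U'$ is the fractional part. Then $U'$ is distributed as $U$, and $j\in\{0,1,2\}$ is a function of $U'$.

It remains to compare the binomial sum of the bits $b$ with its shift by $j$. Let $\bar\kappa\ge\kappa$ be its mean. Except with probability $\delta'/2$, the sum is within $O(\sqrt{\bar\kappa\ln(1/\delta')})$ of $\bar\kappa$. In that range, consecutive probabilities have log-ratio $O(\sqrt{\ln(1/\delta')/\bar\kappa})$, which is at most $\epsilon'/2$ for large $C_1$. This proves the claim.

*4) Privacy of the summary.* Replace $x_1$ by $x_1'$, and put $h_c=1+\bar s_c(x_1)-\bar s_c(x_1')$. Let $p$ be the probability function of $Z_c$. For the analysis, *mark* $c$ with probability
$$1-\min\{1,\;e^{\epsilon'}p(Z_c+h_c)/p(Z_c)\}.$$
By step 3, each candidate is marked with probability at most $\delta'$.

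Fix the public coins and a value of the summary. Change the dataset and add $h_c$ to the noise of each listed candidate. Listed totals rise by exactly 1 and other totals by at most 1, so the summary is unchanged. This map on noise vectors is injective. Hence the probability of this summary with no listed candidate marked is at most $e^{L\epsilon'}=e^\epsilon$ times its probability on the new dataset.

A Gumbel variable satisfies $\Pr[G>t-a]\le e^a\Pr[G>t]$ for $a\ge0$. Therefore
$$\Pr[c\text{ listed}\mid Z_c]\le e^{Z_c/\theta}\Pr[c\text{ listed}\mid Z_c=0]\le e^{Z_c/\theta}\Pr[c\text{ listed}].$$
By Cauchy–Schwarz and (4), the expected number of marked listed candidates is at most $L\sqrt{2\delta'}=\delta/2$. So the summary is $(\epsilon,\delta/2)$-DP. By step 2, the view is DP with parameters $\epsilon$ and $\delta/2+(1+e)\delta/8\le\delta$. □

### C. Simulating an Arbitrary Curator

Fix $\beta\in(0,1/4]$ and a $(1,\delta_0)$-DP curator $M$ with $\delta_0\le\beta/(20m)$. Call a distribution $Q$ *bad for $P$* if $\mathrm{TV}(M(P^m),M(Q^m))>\beta$.

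The next lemma shows that a bad $Q$ can gain about $1/m$ in log-likelihood by an update that costs about $md$ bits to guess. The ratio of these two quantities is the source of the factor $m^2d$.

*Lemma 6.* For each distribution $Q$ on $\mathcal X$, there is a finitely supported random function $\hat h:\mathcal X\to[-\frac12,\frac12]$ with $Q\hat h=0$ and the following property. If $Q$ is bad for $P$, then for all $k>0$,
$$\mathbb E\exp\big(kP\ln(1+\hat h)\big)\ge2^{-(d+80)m}\exp\Big(\frac{k\beta^2}{8m}\Big).$$

*Proof.* Let $\lambda=\beta/2$, $\gamma=\lambda/(1-\lambda)\le4\beta/7$, and $r=80m$. Draw $i\in[m]$ and $x_1,\ldots,x_{i-1}\in\mathcal X$ uniformly. Let $W_x$ be the output distribution of $M$ on $x_1,\ldots,x_{i-1},x$ followed by $m-i$ samples from $Q$. Put
$$\nu=\mathbb E_{x\sim Q}W_x,\qquad\varphi_y(x)=\min\{W_x(y)/\nu(y),\,e\}.$$
Draw $y_1,\ldots,y_r$ independently from $\nu$, draw uniform bits $\sigma_1,\ldots,\sigma_r$, and set
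$$\hat h=\frac\gamma r\sum_{j=1}^r\sigma_j\big(\varphi_{y_j}-Q\varphi_{y_j}\big).$$
Then $Q\hat h=0$ and $|\hat h|\le e\gamma<1/2$.

*1) An ideal update.* Since $Q$ is bad, some event $E$ has probability at least $\beta$ larger under $M(P^m)$ than under $M(Q^m)$. Define
$$B(x_1,\ldots,x_m)=1+\lambda\big(\Pr[M(x_1,\ldots,x_m)\in E]-M(Q^m)(E)\big).$$
Let $B_i(x_1,\ldots,x_i)$ be its average when the remaining records come from $Q$. Then $B_0=1$ and $B_i\ge1-\lambda$. Put
$$h(x)=\frac{B_i(x_1,\ldots,x_{i-1},x)}{B_{i-1}}-1=\frac{\lambda\,(W_x(E)-\nu(E))}{B_{i-1}}.$$
If $i$ is uniform and $x_1,\ldots,x_{i-1}$ come from $P$, the logarithms telescope. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\mathbb E\,P\ln(1+h)=\frac1m\mathbb E_{P^m}\ln B\ge\frac{\lambda\beta-\lambda^2}{m}=\frac{\beta^2}{4m}.\tag{5}$$

*2) A change of measure.* Consider a second way to generate $\hat h$. Draw $x_1,\ldots,x_{i-1}$ from $P$, and give each $\sigma_j$ the conditional mean $\mathbf 1[y_j\in E](1-\lambda)/B_{i-1}$. All other conditional distributions stay the same. The density of the new distribution with respect to the original is at most $2^{dm+r}$.

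Privacy of $M$ gives $\sum_y(W_x(y)-e\nu(y))_+\le\delta_0$. Hence
$$W_x(E)-\delta_0\le\textstyle\sum_{y\in E}\nu(y)\varphi_y(x)\le W_x(E).$$
Under the new distribution, given $i$ and $x_1,\ldots,x_{i-1}$, it follows that
$$|\mathbb E\hat h(x)-h(x)|\le\gamma\delta_0,\qquad\mathrm{Var}\,\hat h(x)\le e^2\gamma^2/r.$$
On $[-\frac12,\frac12]$, the function $\ln(1+u)$ is 2-Lipschitz and has second derivative at least $-4$. Therefore
$$\mathbb E\ln(1+\hat h(x))\ge\ln(1+h(x))-2\gamma\delta_0-\frac{2e^2\gamma^2}r\ge\ln(1+h(x))-\frac{\beta^2}{8m}.$$
By (5), the mean of $P\ln(1+\hat h)$ under the new distribution is at least $\beta^2/(8m)$. Jensen's inequality and the density bound complete the proof. □

Define
$$k_0=\big\lceil8m\beta^{-2}\big((d+80)m+\ln(32/\beta)\big)\big\rceil,\qquad\Lambda=d+\ln(4k_0).$$
For constant $\beta$, we have $k_0\Lambda=O(m^2d(d+\log m))$.

*Theorem 2.* Let $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\beta\in(0,1/4]$. Let $M$ be a $(1,\beta/(20m))$-DP curator, and suppose
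$$n_0\ge32\,(w+\kappa)\,k_0\Lambda.$$
Then there is a public-coin protocol with the following properties.

a) Its view is $(\epsilon,\delta)$-DP for every fixed $n\ge n_0$.

b) On any dataset of size $n\in[n_0,n_1]$ with empirical distribution $P$, it finds a distribution $Q$ with $\mathrm{TV}(M(P^m),M(Q^m))\le\beta$, with probability at least $1-\beta$.

c) For any population $N$, it is $(\epsilon,\delta+\Pr[N<n_0])$-private, and it simulates $M$ within $3\beta+\Pr[N\notin[n_0,n_1]]$.

*Proof.* Define a data-independent Markov chain of distributions. Let $Q_0$ be uniform. Given $Q_t$, draw $\hat h$ from Lemma 6 and set
$$Q_{t+1}=(1-\eta)\,Q_t\cdot(1+\hat h)+\eta\,Q_0,\qquad\eta=\frac1{4k_0}.$$
Let $T=\lceil2k_0d+\log_2(8/\beta)\rceil$. The candidates are the finitely many possible values of $Q_0,\ldots,Q_T$, with
$$\pi(Q)=\sum_{t=0}^T2^{-t}\Pr[Q_t=Q],\qquad s_Q(x)=1+\frac{\ln Q(x)}{\Lambda}.$$
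Every candidate has $Q(x)\ge\eta2^{-d}$, so the scores lie in $[0,1]$. Apply Lemma 5 with $\theta=n_0/(k_0\Lambda)$ and $\xi=\beta/2$. This gives a).

For b), note that $\Gamma(Q)\propto\pi(Q)e^{kP\ln Q}$, where $k=k_0n/n_0\in[k_0,2k_0]$. Let
$$\Xi_t=2^{-t}\,\mathbb E\,e^{kP\ln Q_t},$$
and let $\Xi_t^{\rm bad}$ be the contribution of the bad values of $Q_t$. We have $(1-\eta)^k\ge1/2$. So for bad $Q_t$, Lemma 6 and the choice of $k_0$ give
$$\mathbb E\big[e^{kP\ln Q_{t+1}}\mid Q_t\big]\ge\frac{16}\beta\,e^{kP\ln Q_t}.$$
Thus $\Xi_t^{\rm bad}\le(\beta/8)\,\Xi_{t+1}$ for $t<T$. For the last term,
$$\Xi_T\le2^{-T}\le(\beta/8)\,2^{-kd}=(\beta/8)\,\Xi_0.$$
Summing over $t$, the bad candidates have $\Gamma$-probability at most $\beta/4$. Lemma 5 then gives b).

For c), privacy follows by averaging a) over $N$. The analyzer runs $M$ on $m$ samples from $Q$, and by b) the result is within $2\beta$ of $M(P^m)$. Finally, $m$ uniform draws from the dataset pick distinct users except with probability at most $m^2/n_0\le\beta$. When the records are i.i.d., distinct users give independent samples from the underlying distribution. □

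## VI. Common Populations and Dummy Strategies

### A. Common Population Distributions

Theorems 1 and 2 use different quantiles of $N$. For the two-point, binomial and Poisson populations below, the resulting widths agree up to logarithmic factors. Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log(md\mu)$.

*Corollary 1.* Let $m,\mu\ge C'$ and $d\ge C'\log^2(m\mu)$ for a large constant $C'$, and let $\delta=(\mu d)^{-2}$. Then Table II gives conditions for $N$ to support $(m,d,\delta)$.

TABLE II: MEAN POPULATION NEEDED TO SIMULATE ALL CURATORS

| Population | Necessary | Sufficient |
|---|---|---|
| Uniform on two consecutive integers | $\tilde\Omega(m^2d)$ | $\tilde O(m^2d^2)$ |
| $N-1$ Poisson, or binomial with rate at most $1/2$ | $\tilde\Omega(m^4d^2)$ | $\tilde O(m^4d^4)$ |
| Geometric | No $\mu$ in this range suffices | — |

*Proof.* For the first row, let $n_0$ and $n_1=n_2$ be the two possible sizes.

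For the second row, the standard deviation is $\sigma=\Theta(\sqrt\mu)$. By the Berry–Esseen theorem, Theorem 1 applies with $n_0=\lfloor\mu-\sigma\rfloor$, $n_1=\lfloor\mu\rfloor$, $n_2=\lfloor2\mu\rfloor$ and $\alpha\ge1/10$. It gives $\sqrt\mu=\tilde\Omega(m^2d)$. By the Chernoff bound, a window of width $\tilde O(\sqrt\mu)$ contains $N$ except with probability $\delta/2$.

In both rows, sufficiency follows from Theorem 2 with $\epsilon=1$, $\beta=1/100$, and $\delta/2$ in place of $\delta$.

For the third row, take $n_0=\lfloor\mu/10\rfloor$, $n_1=\lfloor\mu/2\rfloor$ and $n_2=\lfloor2\mu\rfloor$. Then $\alpha\ge1/20$, the interval $[n_1,n_2]$ has probability at least $1/3$, and $n_1/w\le2$. So Theorem 1 applies. □

### B. Two Dummy Methods

Following [1], *non-adaptive* dummies are messages added independently of $N$ and of the records. We allow them any joint distribution. With *adaptive* dummies, the shuffler counts the users and pads the population to a fixed size. In the single-message binary estimation experiments of [1], the non-adaptive method performed at least as well as the adaptive one. For general curators, the adaptive method is much stronger.

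*Corollary 2.*

a) Theorem 1 remains true with arbitrary non-adaptive dummies.

b) With adaptive dummies, every $N$ with $\Pr[N<m]\le1/40$ supports $(m,d,\delta)$, for all $d$ and all $\delta>0$. In particular, $\mu=O(m)$ suffices in every row of Table II.

*Proof.* For a), the proof of Theorem 1 uses only Definition 1, (F1) and (F2). All three still apply when independent dummy messages join the view.

Part b) follows from the fixed-size result of [4], or from Lemma 4 with $w=0$. Choose $n_1$ with $\Pr[N>n_1]\le1/100$. The shuffler pads to $n_1$ users, giving the dummies a special record $\bot$. Each input also contains a uniform seed in a large cyclic group. The function $f$ uses the sum of the seeds to pick $m$ real users at random and run $M$ on their records. It outputs a constant if there are fewer than $m$.

For $N\le n_1$, the view is arbitrarily close to a post-processing of a $(1,0)$-DP output. For larger $N$, privacy follows from (F2). The simulation error is at most $1/40+1/100$ plus an arbitrarily small term. □

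## VII. Conclusion

This work quantified how an unknown population size limits one-round shuffle privacy. In the parameter range of Theorem 1, simulating all $m$-sample curators requires the ratio of the population to its spread to be quadratic in $m$, and a quadratic ratio suffices up to factors in $d$ and logarithms. Uncertainty about a single user already squares the number of users needed. Poisson uncertainty raises it to the fourth power. A shuffler that counts and pads removes this loss, and one that only adds independent dummies does not.

*Discussion:* The bounds concern the worst curator, and particular tasks such as summation remain much cheaper [1]. The exact dependence on $d$, which lies between linear and quadratic, is open. It is also open whether Theorem 2 can be achieved without public coins, or with polynomial communication.
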